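# Mean Aggregator Is Less Robust than Trimmed Mean under Well-Timed Label Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Label poisoning is regarded as a mild threat to distributed learning, because it shifts the average gradient by a bounded amount. Peng et al. (2024) proved that the mean aggregator then attains an order-optimal gradient norm on sufficiently heterogeneous data. The non-vanishing term of their bound does not depend on when the flipping starts. We show that the accuracy does. We study two-layer ReLU perceptrons with a fixed output layer, trained by distributed gradient descent on orthogonal classes, with a small fraction $\delta$ of poisoned workers. Flipping labels from the start causes an error rate of only $O(\delta\log(1/\delta))$. The same flip, begun after training time $\exp(\Theta(1/\delta))$, can deactivate every neuron. The model falls to chance accuracy and does not recover when the true labels return. The order of the exponent is sharp. An attack that alternates between two labelings causes the same collapse in polynomial time. On the same problems, the trimmed mean never loses a correctly classified sample.

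## 1. Introduction

A server that averages the gradients of its workers cannot tolerate even one worker that sends arbitrary vectors. Many practical attackers are much weaker: they can mislabel their data but cannot alter the training software. Peng et al. (2024) analyzed this model. Suppose a fraction $\delta$ of the workers is poisoned, and their gradients lie within distance $A$ of the true gradient. Then the mean aggregator reaches an average squared gradient norm of $O(\delta^2A^2)$. This is order-optimal when $A=O(\xi)$, where $\xi$ is the heterogeneity of the regular gradients. Their experiments on softmax regression and ReLU networks support using the mean in that regime.

In those experiments the poisoning is present throughout training. A user who can mislabel emails, however, can also wait before doing so. We therefore ask:

> *Does the robustness of the mean aggregator depend on when the labels are flipped?*

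For ReLU perceptrons it does. A regular sample resists the attack only if it activates a neuron and is not yet classified confidently. For a neuron of norm $S$, such samples lie in a slab of width about $1/S$, so their total resistance is $O(1/S)$. The poisoned samples pull with strength of order $\delta$. Once $S\gg1/\delta$, they can drag the neuron's boundary across a whole class, one thin layer at a time. The regular majority never pushes back together.

Our contributions are the following.

**C1)** We determine the critical onset time, up to a constant in the exponent. A fixed flip that begins at training time $\tau_0$ causes an error rate of $O(\delta\log(\tau_0+1/\delta))$. When $\delta\log\tau_0$ exceeds a constant, it can destroy the network permanently.

**C2)** We give a dynamic attack that destroys the network in polynomial time. It uses only the poisoned data and the broadcast model, and it changes each label a bounded number of times.

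**C3)** We prove that the trimmed mean prevents the collapse, and that softmax regression does not suffer from it. The separation holds even when $A=O(\xi)$.

## 2. Related Works

The case for the mean aggregator has recently been extended to decentralized networks (Peng et al., 2026). Boudou et al. (2026) add that no robust aggregator always preserves the monotonicity of convex gradients. These results concern gradient norms and stability, whereas we study the accuracy of a nonconvex classifier.

Several works let poisoned labels vary in time. Tolpegin et al. (2020) compared early and late flipping experimentally, and observed that the model can recover after an attack ends. Shejwalkar et al. (2022) flip each label to the currently least probable class. Margiotta et al. (2023) analyze online label attacks in teacher–student models. El-Kabid and El-Mhamdi (2025) derive flips that are optimal for one round of softmax regression under mean aggregation, and measure the long-term harm empirically. To our knowledge, no earlier result proves an irreversible loss of accuracy from a vanishing fraction of label-poisoned workers on a problem where every static attack is harmless.

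On the positive side, two-layer networks tolerate a fixed corruption of the labels under early stopping (Li et al., 2020) or with leaky activations (Frei et al., 2021).

We borrow several ideas. Lyle et al. (2024) observed experimentally that ReLU units can die after an abrupt change of targets. Our data model and the early specialization of neurons follow the study of orthogonally separable data by Phuong and Lampert (2021). Our analysis of clean training adapts the margin arguments of Soudry et al. (2018) and Ji and Telgarsky (2019). We also use the nonsmooth descent argument of Davis et al. (2020), and the perceptron argument, which Brutzkus et al. (2018) applied to two-layer networks. We prove everything that we need from these ideas.

## 3. Problem Formulation

There are $W$ workers with $J$ samples each, and $N=WJ$. A fraction $\delta>0$ of the workers is poisoned. A sample has a feature $a\in\mathbb R^d$ and a true label $b\in\{1,\dots,K\}$, where $K\ge2$. Each class makes up a share $1/K$ of the regular samples and of the poisoned samples. The samples may be divided among the workers in any way. Let $P_k$ and $Q_k$ be the empirical distributions of the regular and poisoned features of class $k$, and let $V_k$ be the span of all features of that class.

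The model $x=(x_{k,i})$ has $M$ neurons per class. Its logits and class probabilities are
$$h_k(x;a)=\sum_{i=1}^M\max\{\langle x_{k,i},a\rangle,0\},\qquad p_k(x;a)=\frac{e^{h_k(x;a)}}{\sum_{l}e^{h_l(x;a)}}.$$
We call $\langle x_{k,i},a\rangle$ a *pre-activation*. A neuron is *active* on $a$ if this number is positive, and *dead* if it is active on no training feature.

The cost of a sample is $-\log p_b(x;a)$, and $f(x)$ is the average cost of the regular samples. Let $\mathrm{err}(x)$ be the share of regular samples whose true logit is not the unique largest one. Then $\mathrm{err}(x)\le f(x)/\log 2$.

**Definition 1 (Timed label poisoning attacks).** At each iteration, the attacker assigns a label to each poisoned sample. All workers send the exact gradients of their current local costs. An attack is *delayed with onset $t_0$* if the labels are true before $t_0$ and fixed from $t_0$ on. It is *static* if $t_0=0$.

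We take the derivative of ReLU at zero to be zero. Writing $b^t$ for the current label, distributed gradient descent with the mean aggregator is
$$x^{t+1}_{k,i}=x^t_{k,i}+\frac{\gamma}{N}\sum_{\text{samples}}\big(\mathbf 1\{b^t=k\}-p_k(x^t;a)\big)\,\mathbf 1\{\langle x^t_{k,i},a\rangle>0\}\,a. \tag{1}$$
This is the full-gradient case of Algorithm 1 of Peng et al. (2024). We call $\gamma t$ the *training time*.

We compare the mean with the trimmed mean, TriMean (Yin et al., 2018). In each coordinate, TriMean removes the $\delta W$ largest and $\delta W$ smallest values and averages the rest.

## 4. Robustness Analysis

**Assumption 1 (Orthogonal classes).** The features are entry-wise non-negative unit vectors. Features of different classes are orthogonal. Features of the same class have inner product at least $\mu\in(0,1]$.

**Assumption 2 (Small initialization).** Every neuron satisfies $\|x^0_{k,i}\|\le\mu/(200K^2MN)$. For each $k$, some neuron of class $k$ is initially active on at least half of the regular samples of class $k$.

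The second condition holds with probability at least $1-K2^{-M}$ if the neurons have independent, uniformly random directions.

Our positive results need only these two assumptions. The attacks need more. The following conditions are imposed on every class $k$, with $\kappa\ge1$, $s_0>0$, $\varepsilon\ge0$ and $\eta\in(0,1]$.

**Assumption 3 (Spread of regular features).** For every unit vector $u\in V_k$ and every $s\ge s_0$, we have $P_k(|\langle u,a\rangle|\le s)\le\kappa s$.

**Assumption 4 (Coverage).** For every $u\in V_k$, if $P_k(\langle u,a\rangle>0)>\varepsilon$, then $Q_k(\langle u,a\rangle>0)\ge\eta$.

If $P_k=Q_k$, coverage holds for every $\varepsilon\in(0,1]$ with $\eta=\varepsilon$. The case $\varepsilon=0$ means that the poisoned features surround the regular ones.

The next assumption is used only for the delayed attack, and the last one only for the dynamic attack.

**Assumption 5 (Skewness).** Let $q_k$ be the unit vector along the mean of $Q_k$. Let $\mu_k^*=\max_{\|u\|=1}\min_a\langle u,a\rangle$, with the minimum over all features of class $k$. Then $Q_k(\langle q_k,a\rangle\le\mu_k^*-\eta)\ge\eta$.

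In words, the mean direction of the poisoned features is not the direction of maximum margin.

**Assumption 6 (Dense poisoned features).** We have $\dim V_k\ge2$, and Assumption 3 also holds for $Q_k$. Joining the features of class $k$ that are within distance $s_0$ gives a connected graph.

Below, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $K,M,\mu,\kappa,\eta,\varepsilon$. Throughout, we assume
$$\delta\le c,\qquad \gamma\le \frac1{8M},\qquad\text{and set}\quad t_*=\Big\lfloor \frac1{4M\gamma}\Big\rfloor .$$

### 4.1 Justification of the Assumptions

**Example: one class per regular worker.** Give each class its own coordinate plane, with features $(\cos\theta,\sin\theta)$. There is one poisoned worker, so $\delta=1/W$. Let $W-1\ge2K$ be a multiple of $K$, and let $J\ge\max\{M,300K\}$ be a multiple of $3K$.

Each regular worker holds a single class, with $J$ equally spaced angles in $[0.7,0.8]$. The poisoned worker holds $J/K$ samples of each class. One third of their angles are equally spaced in $[0.5,0.75]$, and the others in $[0.75,1]$. All grids include their endpoints.

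**Lemma 2.** *The example satisfies Assumptions 1 and 3–6 with $\mu=\cos0.5$, $\kappa=100$, $s_0=K/J$, $\varepsilon=0$ and $\eta=0.005$. The smallest disturbance and heterogeneity bounds, in the sense of Peng et al. (2024), satisfy $A\le15\xi$. Under Assumption 2 and any attack, TriMean has $\mathrm{err}(x^t)=0$ for all $t\ge t_*$.*

*Proof.* See Appendix A. ∎

### 4.2 Main Results

We begin by showing that an attack which starts early does little harm.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Fix $\tau_0\ge0$, let $\tau_1=\tau_0+1/\delta$, and fix any horizon $\tau_2\ge\tau_1$. For all sufficiently small $\gamma$, under every delayed attack with onset $\lceil\tau_0/\gamma\rceil$, the mean aggregator satisfies*
$$\mathrm{err}(x^t)\le C\delta\log\tau_1\qquad\text{whenever }\tau_1\le\gamma t\le\tau_2.$$

*Proof.* See Appendix B. ∎

This bound becomes vacuous when $\log\tau_0$ reaches order $1/\delta$. At that scale the mean aggregator does fail.

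**Theorem 4.** *Suppose that Assumptions 1–5 hold with $s_0\le c\delta$. Let all labels be true before $t_0$, and let every poisoned sample carry a wrong label from $t_0$ on, where*
$$\log(\gamma t_0)\ge C/\delta .$$
*Then the following hold for the mean aggregator.*

*(i) At some iteration $T$ with $t_0\le T\le t_0+C\log(\gamma t_0)/(\gamma\delta)$, all logits vanish on a share of at least $1-2M\varepsilon$ of the regular samples.*

*(ii) If $\varepsilon=0$, every neuron is dead by iteration $t_0+CN\log(\gamma t_0)/\gamma$. The model then never changes again, even if the true labels are restored.*

*Proof.* See Appendix C. ∎

The wrong labels in Theorem 4 are arbitrary, so the attacker needs no knowledge of the model. In particular, the theorem covers the flip $b\mapsto9-b$ used by Peng et al. (2024), merely postponed.

The wait is long because honest training increases the norm of a neuron only logarithmically. The attacker can speed this up. By flipping only the labels on one side of a hyperplane, it creates a problem with a tiny margin, which forces some neuron to grow quickly.

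Call a neuron of class $k$ *exposed* if its projection on $V_k$ has norm at least a threshold $S_0$, and it is active on some but not all poisoned features of class $k$.

> **Algorithm 1 (Alternating attack, run separately for each class $k$).**
>
> **Input:** a vector $v\in V_k$ and a threshold $S_0$.
>
> 1. Use the true labels before iteration $t_*$.
> 2. *Loading.* Give wrong labels to exactly those poisoned samples of class $k$ with $\langle v,a\rangle<0$, until some neuron is exposed.
> 3. *Release.* Give wrong labels to all poisoned samples of class $k$, until that neuron is inactive on all of them. Return to step 2.
>
> After step 1, stop and restore the true labels as soon as no neuron of class $k$ is active on a poisoned feature.

**Theorem 5.** *Suppose that Assumptions 1–4 and 6 hold with $\varepsilon=0$ and $s_0\le c\delta$. There are inputs, determined by the poisoned features and the constants, for which Algorithm 1 makes every neuron dead within $CN^4/\gamma$ iterations of (1). Each label is changed at most $2M$ times.*

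*Proof.* See Appendix D. ∎

In the example we may take $J=\Theta(1/\delta)$, so the training time is $O(\delta^{-8})$. Finally, changing either the aggregator or the model prevents the collapse.

**Theorem 6.** *Suppose that Assumption 1 holds.*

*(i) If the perceptron is trained with TriMean, a regular sample that is once classified correctly remains so forever. This holds even if the poisoned workers send arbitrary vectors.*

*(ii) If softmax regression is trained with the mean aggregator, then under every timed attack $\mathrm{err}(x^t)\le20\delta/\mu$ for all sufficiently large $t$.*

*Proof.* See Appendix E. ∎

Table 1 collects the results for the example.

| Model | Aggregator | Attack | Outcome |
|---|---|---|---|
| Softmax regression | Mean | Any | Error $O(\delta)$ |
| Perceptron | Mean | Static | Error $O(\delta\log(1/\delta))$ |
| Perceptron | Mean | Onset at time $\tau_0$ | Error $O(\delta\log(\tau_0+1/\delta))$ |
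| Perceptron | Mean | Onset after time $e^{C/\delta}$ | All neurons dead |
| Perceptron | Mean | Alternating | All neurons dead by time $O(\delta^{-8})$ |
| Perceptron | TriMean | Any | Error $0$ |

*Table 1: Outcomes on the example of Section 4.1 with $J=\Theta(1/\delta)$, where $A=O(\xi)$.*

A dead network outputs the uniform distribution on every training sample and has $\nabla f=0$. Its average squared gradient norm therefore tends to zero while its accuracy stays at chance. A bound on the gradient norm cannot rule out this outcome.

**Remark 7.** Our results are for full gradients, a fixed output layer and orthogonal classes, and the constants depend on the width. The step size in Theorem 3 may depend on the data and the horizon. For $\varepsilon>0$, which includes identical workers, we prove a collapse at one iteration but not its permanence. We do not claim that the exponent in Theorem 5 is optimal, and we report no experiments.

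## 5. Conclusions

We showed that the timing of a label poisoning attack can decide whether the mean aggregator succeeds. A ReLU perceptron that tolerates every static attack can be destroyed by a delayed or alternating one, however small the poisoned fraction is. The trimmed mean prevents this on the same data. It remains open how far the collapse extends to stochastic gradients, correlated classes and deeper networks.

## Appendix A. Proof of Lemma 2

Assumption 1 is immediate. A slab of half-width $s$ meets the unit circle in two arcs, each of length at most $\pi s$. Counting grid points gives Assumption 3 for both $P_k$ and $Q_k$. Consecutive poisoned angles differ by at most $K/J$, which gives Assumption 6.

An open half-circle that meets $[0.7,0.8]$ contains $[0.5,0.7]$ or $[0.8,1]$. This gives Assumption 4.

We have $\mu_k^*=\cos0.25$. The two poisoned groups have means at angles $0.625$ and $0.875$, with norms in $[\cos 0.125,1]$ and weights $1/3$ and $2/3$. Hence the angle of $q_k$ exceeds $0.79$. The angles in $[0.5,0.52]$ have $Q_k$-mass above $0.02$ and satisfy $\langle q_k,a\rangle\le\cos0.27<\mu_k^*-0.005$. This gives Assumption 5.

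Every sample gradient has norm at most $\sqrt{2M}$, so $A\le2\sqrt{2M}$. Now let all neurons equal the same positive vector, and consider a regular worker of class $k$. Its gradient for each neuron of class $k$ lies in $V_k$ and has norm at least $0.99(1-1/K)$. The corresponding component of $\nabla f$ is $1/K$ times this vector. Hence $\xi\ge0.99(1-1/K)^2\sqrt M\ge\sqrt M/5$, and $A\le15\xi$.

For TriMean we use the monotonicity proved in Appendix E. Before $t_*$ the logits are below $1/2$, so $1-p_k\ge1/(2K)$. The neuron of class $k$ from Assumption 2 remains active on at least half of the samples of at least two workers. Trimming removes at most one of these workers from the top. Both coordinates of this neuron in $V_k$ therefore grow by at least $\gamma/(8KW)$ per iteration.

At $t_*$, its pre-activations on class $k$ have thus grown by at least $1/(64KMW)$. Since $J\ge M$, this exceeds $M+1$ times the initialization bound. The wrong logits have not increased, so all regular samples are classified correctly. They remain so by Theorem 6(i). ∎

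## Appendix B. Proof of Theorem 3

By Assumption 1, samples of class $k$ change only the $V_k$-components of the neurons. A neuron that is inactive on the whole class therefore remains so forever.

Each neuron moves by at most $\gamma$ per iteration, and $1/(8M)\le\gamma t_*\le1/(4M)$. Under any attack, for $t\le t_*$ we thus have
$$\|x^t_{k,i}\|\le\frac1{3M},\qquad p_k\ge\frac1{2K},\qquad 1-p_k\ge\frac1{2K}. \tag{2}$$

### B.1 Training with Few Poisoned Iterations

Fix a class $k$ and let $\Pi=(1-\delta)P_k+\delta Q_k$. For $t\ge t_*$, define
$$r^t=\mathbb E_\Pi[1-p_k(x^t;a)],\qquad \ell^t=\frac\gamma K\sum_{t_*\le t'<t}r^{t'}.$$

**Lemma 8.** *Suppose that Assumptions 1 and 2 hold, and that wrong labels are used in at most $1/(\gamma\delta)$ of the iterations before $t\ge t_*$. Let $\tau=\gamma(t-t_*)$. Then, for every feature $a$ of class $k$,*
$$c\log(1+\tau)\le\ell^t\le C\log(1+\tau),\qquad 1-p_k(x^t;a)\le Ce^{-\mu\ell^t}.$$
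*Moreover, $\|x^t\|\le C\log(2+\tau)$ and $\tau f(x^t)\le C$.*

*Proof.* Split the $V_k$-component of each neuron's update into the part computed with the true labels and a remainder. The remainder has norm at most $\gamma\delta$ per iteration, and these norms sum to at most $1$. The true-label part has norm at most $\gamma r^t/K$. On class $k$, it does not lower the pre-activations of the neurons of class $k$, and does not raise those of the other neurons.

All $V_k$-components therefore have norm at most $\ell^t+2$, so $r^t\ge\frac12e^{-M(\ell^t+2)}$. Thus $e^{M\ell^t}$ grows by at least $c\gamma$ per iteration, which gives $\ell^t\ge c\log(1+\tau)$.

Consider the neuron of class $k$ from Assumption 2. By (2) and induction, before $t_*$ each of its pre-activations on class $k$ grows per iteration by at least
$$\frac{\gamma\mu}{8K^2}-\gamma\delta\ge\frac{\gamma\mu}{16K^2}.$$
The total growth is at least $\mu/(128K^2M)$, so at $t_*$ the neuron is active on the whole class.

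If it stays so through iteration $t-1$, its pre-activations at $t$ exceed $\mu\ell^t-\min\{1,\delta\tau\}$. This is non-negative for small $\delta$, because
$$\log(1+\tau)\ge\log(1+1/\delta)\min\{1,\delta\tau\}.$$
By induction, the neuron is active on the whole class throughout.

Let $o^t(a)=\sum_{l\ne k}e^{h_l(x^t;a)-h_k(x^t;a)}=(1-p_k)/p_k$. Between iterations $t'\ge t_*$ and $t$, the logit $h_k$ gains at least $\mu(\ell^t-\ell^{t'})-M$. Every other logit gains at most $M$. Hence
$$o^t(a)\le e^{2M}e^{-\mu(\ell^t-\ell^{t'})}o^{t'}(a). \tag{3}$$
Taking $t'=t_*$ gives $1-p_k\le o^t(a)\le Ce^{-\mu\ell^t}$. So $e^{\mu\ell^t}$ grows by at most $C\gamma$ per iteration. This proves the upper bounds on $\ell^t$ and $\|x^t\|$.

Since $o^{t'}(a)\le C$, we also have $\mathbb E_\Pi o^{t'}\le Cr^{t'}$. Averaging (3) over $a$ and summing over $t'$ gives
$$\tau\,\mathbb E_\Pi o^t\le C\sum_{t_*\le t'<t}e^{-\mu(\ell^t-\ell^{t'})}(\ell^{t'+1}-\ell^{t'})\le C .$$
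The cost of a sample is $\log(1+o^t(a))\le o^t(a)$, so $\tau f(x^t)\le C$. ∎

### B.2 Descent under Fixed Labels

Let $F=(1-\delta)f+\delta\tilde f$, where $\tilde f\ge0$ is the average poisoned cost under the final labels. We have $\tilde f(x)\le C(1+\|x\|)$. Lemma 8, applied $\lfloor1/(\gamma\delta)\rfloor$ iterations after the onset, gives $F\le C\delta\log\tau_1$ at that iteration.

Take any sequence of step sizes tending to zero, each with a delayed attack. Interpolate the iterates linearly in training time. These paths are uniformly Lipschitz. Along a subsequence, the final labels are the same, the paths converge uniformly on $[0,\tau_2]$ to a path $\bar x$, and the activation indicators converge weakly in $L^2$ to functions $\chi_{k,i,a}$.

For almost every time after $\tau_0$,
$$\dot{\bar x}_{k,i}=\frac1N\sum_{\text{samples}}\big(\mathbf 1\{\tilde b=k\}-p_k(\bar x;a)\big)\chi_{k,i,a}\,a,$$
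where $\tilde b$ is the final label. The function $\chi_{k,i,a}$ equals the activation indicator wherever $\langle\bar x_{k,i},a\rangle\ne0$. A Lipschitz function has zero derivative almost everywhere on its zero set. Consequently, the derivative of $\max\{\langle\bar x_{k,i},a\rangle,0\}$ equals $\chi_{k,i,a}\langle\dot{\bar x}_{k,i},a\rangle$ almost everywhere.

By the chain rule, $F(\bar x)$ has derivative $-\|\dot{\bar x}\|^2$ almost everywhere after $\tau_0$. So every limit path satisfies $F\le C\delta\log\tau_1$ on $[\tau_1,\tau_2]$. The iterates therefore satisfy twice this bound for all small $\gamma$. Since $\mathrm{err}\le F/((1-\delta)\log2)$, Theorem 3 follows. ∎

## Appendix C. Proof of Theorem 4

### C.1 Specialization of Neurons

**Lemma 9.** *Suppose that Assumptions 1 and 2 hold and that all labels are true before $t_*$. From $t_*$ on, each neuron is inactive on all classes other than its own. At $t_*$, it is either dead or active on its whole class.*

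*Proof.* Suppose a neuron of class $k$ is active on some feature of class $l$ at an iteration before $t_*$. By (2), all its pre-activations on class $l$ then move by at least $\gamma\mu/(2KN)$. They move up if $l=k$ and down otherwise. Over $t_*$ such iterations they would move by at least $\mu/(16KMN)$, which exceeds the initial norm. ∎

The classes now decouple. Fix one, and drop its index from $h$, $p$, $P$, $Q$, $q$ and $\mu^*$. Let $u_i$ be the projection of $x_{k,i}$ on $V_k$. On this class,
$$h(a)=\sum_i\max\{\langle u_i,a\rangle,0\},\qquad p=\frac{e^h}{e^h+K-1}\ge\frac1K,\qquad 1-p\le Ke^{-h}. \tag{4}$$
A sample on which $u_i$ is active adds $\frac\gamma N(1-p)a$ to $u_i$ if its label is true. It adds $-\frac\gamma Npa$ if its label is wrong, whichever wrong label is used.

### C.2 Sweeping a Large Neuron across a Class

The attack pulls a neuron in a direction close to $-q$. The next lemma shows that a large neuron which is not aligned with $q$ loses the class before it loses its norm.

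**Lemma 10.** *For each $\lambda\in(0,1]$ there are constants $c_\lambda,C_\lambda>0$, depending only on $\lambda$ and the parameters of $c$ and $C$, with the following property. Suppose that Assumptions 1–4 hold with $s_0\le c_\lambda\delta$, and that the labels are true before $t_*$. Let all poisoned labels of the class be wrong from $t_0\ge t_*$ on. Let $u$ be one of the $u_i$, and suppose that*
$$S\ge C_\lambda/\delta,\qquad\|u^{t_0}\|\le S,\qquad \min_{\sigma\ge0}\|u^{t_0}-\sigma q\|\ge\lambda S .$$
*Put $\beta=\eta\mu/(2K^2)$ and $n=\lceil S/(\beta\gamma\delta)\rceil$. Then $P(\langle u^{t_0+n},a\rangle>0)\le2\varepsilon$. If $\varepsilon=0$, the neuron is dead within $CNS/\gamma$ iterations after $t_0$.*

*Proof.* Let $\chi$ indicate that the neuron is active. Its update is
$$u^{t+1}=u^t+\frac{\gamma(1-\delta)}K\mathbb E_P[(1-p)\chi a]-\frac{\gamma\delta}K\mathbb E_Q[p\chi a].$$
We call the last two terms the regular term and the poisoned term.

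*Step 1: the resistance is small.* By (4) and Assumption 3, the norm of the regular term is at most
$$\gamma\,\mathbb E_P[e^{-\langle u^t,a\rangle}\chi]=\gamma\int_0^\infty e^{-z}P(0<\langle u^t,a\rangle\le z)\,dz\le\gamma\omega^t,$$
where $\omega^t=\kappa(1/\|u^t\|+s_0)$.

Let $\theta=\mu\lambda/10$. Choose $c_\lambda$ and $C_\lambda$ so that $Ke^{-\theta S}\le\theta\beta/2$, and so that
$$\|u^t\|\ge\mu\lambda S/4 \tag{5}$$
implies $\omega^t\le\theta\beta\delta/2$. If $\varepsilon>0$, require also that (5) implies $\omega^t\le\varepsilon$.

*Step 2: the norm stays large.* We prove (5) for $t_0\le t\le t_0+n$ by induction. It holds at $t_0$. Suppose it holds before $t$. Since $n\le2S/(\beta\gamma\delta)$, the regular terms before $t$ have total norm at most $\theta S$.

Let $t_1\ge t_0$ be the first iteration, if any, at which some poisoned feature $a_0$ has $\langle u^{t_1},a_0\rangle\le\theta S$. Before $t_1$, all poisoned features are active and have $1-p\le\theta\beta/2$. The poisoned terms before $\min\{t,t_1\}$ thus sum to $-\sigma q$ for some $\sigma\ge0$, up to an error of norm at most $\theta S$. Hence
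$$\|u^{\min\{t,t_1\}}\|\ge(\lambda-2\theta)S,$$
which proves (5) if $t\le t_1$.

If $t>t_1$, write the sum of the poisoned terms from $t_1$ to $t-1$ as $-\sum_ay_aa$ with $y_a\ge0$, and let $Y=\sum_ay_a$. Then
$$\|u^t\|\ge(\lambda-3\theta)S-Y,\qquad \|u^t\|\ge-\langle u^t,a_0\rangle\ge\mu Y-2\theta S .$$
Multiplying the first inequality by $\mu$ and adding the second gives $2\|u^t\|\ge(\mu\lambda-5\theta)S$. This is (5).

*Step 3: the neuron loses the class.* Call $P(\langle u^t,a\rangle>0)$ the *active share*. While it exceeds $\varepsilon$, Assumption 4 shows that every pre-activation on the class decreases per iteration by at least
$$\gamma\delta\eta\mu/K^2-\gamma\omega^t\ge\beta\gamma\delta .$$
The pre-activations start at no more than $S$, so the active share falls to at most $\varepsilon$ by iteration $t_0+n$.

Suppose $\varepsilon>0$. A feature that becomes active in one step has a pre-activation in $(0,\gamma]$. One step therefore increases the active share by at most $\omega^{t+1}\le\varepsilon$. The share cannot increase while it exceeds $\varepsilon$, so it stays at most $2\varepsilon$ through iteration $t_0+n$.

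Suppose $\varepsilon=0$. Once the active share is zero, the regular term vanishes, so no pre-activation ever increases. Until the neuron is dead, each further iteration lowers all its pre-activations on the class by at least $\gamma\mu/(KN)$. Since $\delta\ge1/N$, the total number of iterations is at most $CNS/\gamma$. ∎

### C.3 The Neurons at the Onset

It remains to check the hypotheses of Lemma 10. Suppose $m$ neurons of the class are not dead at $t_*$. We have $m\ge1$ by Assumption 2. Until $t_0$, these neurons are active on the whole class and receive identical updates.

Their sum $z^t$ satisfies $h(a)=\langle z^t,a\rangle$. By (2), each of them is within distance $1$ of $z^t/m$. With $\Pi$ and $\ell^t$ as in Appendix B.1,
$$z^{t+1}-z^t=m(\ell^{t+1}-\ell^t)\,\bar a^t,\qquad \bar a^t=\frac{\mathbb E_\Pi[(1-p)a]}{\mathbb E_\Pi[1-p]} .$$
Let $\Lambda=\log(\gamma t_0)$. Lemma 8 and Assumption 1 give $c\Lambda\le\|z^{t_0}\|\le C\Lambda$.

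Define $G(z)=\log\mathbb E_\Pi e^{-\langle z,a\rangle}$. Its Hessian is a covariance matrix of unit vectors, so it has norm at most $1$. We have $1-p=(K-1)e^{-h}p$, where $p\ge\max\{1/K,\,1-Ce^{-\mu\ell^t}\}$. It follows that
$$\|\nabla G(z^t)+\bar a^t\|\le Ce^{-\mu\ell^t}.$$
Also $\|\bar a^t\|\ge\mu^*$, because $\bar a^t$ is a convex combination of features, and $\|z^{t+1}-z^t\|\le Ce^{-\mu\ell^t}$. Taylor's formula now gives
$$G(z^{t+1})\le G(z^t)-\mu^*\|z^{t+1}-z^t\|+Ce^{-\mu\ell^t}(\ell^{t+1}-\ell^t).$$
The increments of $\ell^t$ are at most $1$, so the last terms sum to at most $C$. Writing $z=z^{t_0}$, we obtain
$$G(z)\le C-\mu^*\|z\| .$$

On the other hand, with $\hat z=z/\|z\|$, Assumption 5 gives
$$G(z)\ge\log(\delta\eta)-(\mu^*-\eta+\|\hat z-q\|)\,\|z\| .$$
Since $\|z\|\ge c\Lambda$ and $\Lambda\ge C/\delta$, these two bounds imply $\|\hat z-q\|\ge\eta/2$. For every $\sigma\ge0$,
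$$\|\hat z-q\|\le\|\hat z-\sigma q\|+|\sigma-1|\le2\|\hat z-\sigma q\| .$$
So $z$ has distance at least $\eta\|z\|/4$ from the ray through $q$.

Each of the $m$ neurons therefore has norm at most $C\Lambda$ and distance at least $c\Lambda$ from that ray. Lemma 10 applies to all of them, in all classes, with a common value $S=C\Lambda$ and a constant $\lambda$. A union bound over the neurons of each class at $T=t_0+n$, together with Lemma 9, proves (i). The last statement of Lemma 10 proves (ii). ∎

## Appendix D. Proof of Theorem 5

We work within one class and use the notation of Appendix C.1.

*Choice of the inputs.* Fix a poisoned feature $a^*$, and rotate a unit vector $v_0\in V_k$ continuously from $a^*$ to $-a^*$. The share $Q(\langle v_0,a\rangle<0)$ goes from $0$ to $1$, with jumps of at most $\kappa s_0\le\eta/4$. Stop when it lies in $[\eta/2,\eta)$.

Assumption 4, applied to $-v_0$, gives $\langle v_0,a\rangle\ge0$ for all regular features. Let $s_1=\eta/(4\kappa)$. Since $Q(|\langle v_0,a\rangle|\le s_1)\le\eta/4$, some poisoned feature has $\langle v_0,a\rangle<-s_1$.

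Put $v=v_0+\sigma a^*$ with $\sigma\in[s_1/2,s_1]$, and let $\nu=\mu s_1/(5N)$. Each poisoned feature has $|\langle v,a\rangle|<\nu$ only on an interval of $\sigma$ of length at most $2\nu/\mu$. We can therefore choose $\sigma$ outside all these intervals. Then $\|v\|\le2$ and:

- every regular feature has $\langle v,a\rangle\ge\nu$;
- every poisoned feature has $|\langle v,a\rangle|\ge\nu$;
- at least one poisoned feature has $\langle v,a\rangle<0$.

Finally, let $S_0=C_{\mu/2}/\delta$, with the constant from Lemma 10. By Assumption 6 the poisoned features span $V_k$, so the attacker can recognize an exposed neuron.

*The norms grow slowly.* Under any labels, each iteration after $t_*$ increases $\sum_i\|u_i\|^2$ by at most
$$\frac{2\gamma}K\mathbb E_\Pi[(1-p)h]+M\gamma^2\le2\gamma,$$
where we used (4). Suppose some neuron of the class is not dead at an iteration $T\ge1/\gamma$. Up to $T$, all norms are then at most $\sqrt{3\gamma T}$.

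*Release phases are short.* An exposed neuron $u$ is inactive on some feature $a_0$, whereas $\langle q,a_0\rangle\ge\mu$. For every $\sigma\ge0$,
$$\|u-\sigma q\|\ge\max\{\mu\sigma,\ \|u\|-\sigma\}\ge\mu\|u\|/2 .$$
Lemma 10 thus applies with $S=\|u\|$ and $\lambda=\mu/2$. The phase lasts at most $CN\sqrt{\gamma T}/\gamma$ iterations. When it ends, the neuron is inactive on all poisoned features, so it is dead by Assumption 4.

*Loading phases are short.* We claim that at each loading iteration, either a wrongly labeled sample has $h>0$, or a correctly labeled sample has $0<h\le1$.

Suppose not. Then every feature has $h=0$ or $h>1$. The first case occurs at the wrongly labeled samples, and the second occurs because some neuron is not dead. By connectivity, there are features with $\|a-a'\|\le s_0$, $h(a)=0$ and $h(a')>1$. Some neuron then has $\langle u,a'\rangle>1/M$ and $\langle u,a\rangle\le0$, so
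$$\|u\|>1/(Ms_0)\ge S_0 .$$
This neuron is inactive on the wrongly labeled samples. By Assumption 4, it is active on some poisoned feature. It is therefore exposed, and the phase would have ended. This proves the claim.

During loading, every sample makes a non-negative contribution to the change in $\sum_i\langle u_i,v\rangle$. The sample given by the claim contributes at least $\gamma\nu/(2KN)=c\gamma/N^2$. The sum is bounded in absolute value by $C\sqrt{\gamma T}$. So a loading phase contains at most $CN^2\sqrt{\gamma T}/\gamma$ of the iterations before $T$.

*Conclusion.* Every completed release phase kills a neuron, so there are at most $M$ phases of each kind. Hence $\gamma T\le1+CN^2\sqrt{\gamma T}$, which gives $\gamma T\le CN^4$. A label with $\langle v,a\rangle<0$ changes twice in total, and any other label changes at most twice per release phase. ∎

## Appendix E. Proof of Theorem 6

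(i) Orthogonal non-negative features have disjoint supports. Take a coordinate in the support of class $l$ and a neuron of class $k$. In this coordinate, the negative gradient of every regular worker is non-negative if $k=l$ and non-positive otherwise.

The values kept by TriMean lie between the smallest and largest regular values, so the update has the same sign. Therefore the true logit of every regular sample never decreases, and its other logits never increase.

(ii) Now $h_k=\langle x_k,a\rangle$. Fix a class $k$ and let $r=\mathbb E_{P_k}[1-p_k]$. In one iteration, each margin $h_k-h_l$ on this class increases by at least
$$\frac\gamma K\big((1-\delta)\mu r-2\delta\big).$$
While $r>5\delta/\mu$, all margins therefore increase by at least $\gamma\delta/(2K)$. So $r$ decreases until it is at most $5\delta/\mu$.

One iteration changes a margin by at most $2\gamma$, so it multiplies $r$ by at most $e^{2\gamma}\le2$. From then on, $r\le10\delta/\mu$. A misclassified sample has $1-p_k\ge1/2$, which gives the bound. ∎

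## References

- T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.
- D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.
- A. El-Kabid and E.-M. El-Mhamdi. Approaching the harm of gradient attacks while only flipping labels. arXiv:2503.00140, 2025.
- S. Frei, Y. Cao, and Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. *ICML*, 2021.
- Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- M. Li, M. Soltanolkotabi, and S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. *AISTATS*, 2020.
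- C. Lyle et al. Disentangling the causes of plasticity loss in neural networks. arXiv:2402.18762, 2024.
- R. G. Margiotta, S. Goldt, and G. Sanguinetti. Attacks on online learners: a teacher-student analysis. arXiv:2305.11132, 2023.
- J. Peng, W. Li, S. Vlaski, and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647, 2024.
- J. Peng, W. Li, S. Vlaski, and Q. Ling. Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning. arXiv:2601.02682, 2026.
- M. Phuong and C. H. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.
- V. Shejwalkar, A. Houmansadr, P. Kairouz, and D. Ramage. Back to the drawing board: a critical evaluation of poisoning attacks on production federated learning. *IEEE Symposium on Security and Privacy*, 2022.
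- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- V. Tolpegin, S. Truex, M. E. Gursoy, and L. Liu. Data poisoning attacks against federated learning systems. *ESORICS*, 2020.
- D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.
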